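\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Accumulation of errors in rank-one updates: A square-root law for online memory-restricted PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online PCA algorithms such as ROIPCA store a few eigenpairs of the covariance matrix and replace the other eigenvalues by a single number. The error of one such update is governed by the spread of the replaced eigenvalues. In this paper, we determine what can be guaranteed after many updates, for worst-case streams that are fixed in advance. Suppose that at all times the eigenvalues of $X^TX$, apart from $m$ at each end, are at most $\mu$ and within $\eps$ of each other. For $n$ points in the unit ball of $\R^d$ and any fixed $0<\gamma\le 1/2$, we give a randomized one-pass algorithm with $md$ bits of memory and spectral error $\eps^{1/2-\gamma}\mu^{1/2+\gamma}+1/n$, both up to polylogarithmic factors. It knows neither $\eps$ nor $\mu$. Conversely, when $d$ and $\mu/\eps$ exceed a constant, every algorithm with at most $d^2\eps/(\mu\log^3d)$ bits has error $\Omega(\sqrt{\eps\mu})$. We also obtain nearly matching bounds for larger memory, and for general symmetric updates of a matrix that stays close to low rank.
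\end{abstract}

\section{Introduction}

Principal components analysis (PCA) describes data points $x_1,\ldots,x_n\in\R^d$ by the $m$ leading eigenvectors of their covariance matrix. Up to scaling, this matrix after $t$ points is
\[
A_t=X_t^TX_t=x_1x_1^T+\cdots+x_tx_t^T .
\]
Batch PCA keeps either all the data or all $d^2$ entries of $A_t$. A memory-restricted online algorithm sees each point once and may keep only about $md$ numbers, so it must discard information at every step. The basic question is how far its output can drift from that of batch PCA on the same data.

Existing algorithms fall into three classes. The first is based on rank-one updates of a partial eigendecomposition. IPCA~\cite{arora} treats the eigenvalues that it does not store as zeros. ROIPCA and fROIPCA, due to Mitz and Shkolnisky~\cite{roipca}, replace them by a common value, such as their mean. The benefit is that the error of one ROIPCA update depends on how much the unknown eigenvalues \emph{differ from each other}, and not on how large they are~\cite{mss}. For data that are not low-rank, the analysis in~\cite{roipca} stops after one update. In the related field of dynamical low-rank approximation, the classical bound in terms of the best approximation error is in the Frobenius norm and grows exponentially with time~\cite{kl}.

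The second class consists of gradient methods, starting with Oja's rule~\cite{oja}. These are well understood for independent samples~\cite{jain,al,gu}. The closest work on arbitrary streams is that of Price and Xun~\cite{px}. For $m=1$ and $R=\lambda_1/\lambda_2\ge C\log n\log d$, they find the top eigenvector with squared error about $(\log d)/R$ in nearly linear memory. They also show that squared error $c/R^2$ requires $\Omega(d^2/R^3)$ bits when $d$ is large. Their algorithm needs a large spectral ratio, and its guarantee does not improve when the tail of the spectrum is flat. Buzaglo, Garber, Hazan and Shamir~\cite{bghs} recently obtained nearly optimal regret in linear memory. Regret measures the variance collected by a changing sequence of vectors, and not the accuracy of the current estimate.

The third class is based on sketching. With $k\ge 2m$ vectors, Frequent Directions~\cite{fd} has spectral error $O(k^{-1}\sum_{i>m}\lambda_i)$, which is of order $\lambda_{m+1}d/k$ for a flat tail. A random linear sketch~\cite{hmt,tropp} can be shifted by a multiple of the identity, so it does benefit from a flat tail, but it pays a factor $\sqrt{d/k}$. Polynomial losses in $d$ are unavoidable for linear sketches and for mergeable summaries~\cite{lw,px}.

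In this paper, we ask whether the one-step guarantee behind ROIPCA can be maintained over a whole stream, by any algorithm. Suppose that at all times the eigenvalues of $A_t$, except for $m$ at each end, are at most $\mu$ and within $\eps$ of each other. Batch PCA then represents $A_t$ with error $\eps$. We show that the best spectral error attainable with $S$ bits is
\begin{equation}\label{eq:law}
\eps\cdot\min\Big\{\frac{\mu}{\eps},\ \frac{d^2}{S}\Big\}^{1/2},
\end{equation}
up to polylogarithmic factors and a factor $(\mu/\eps)^\gamma$, for any fixed $\gamma>0$. The upper bound (Proposition~\ref{prop:upper}) is for points in the unit ball that are fixed in advance. It needs $S$ to be at least $md$ times a polylogarithmic factor, and has an additive term of about $1/n$. The lower bound (Proposition~\ref{prop:lower}) holds for all algorithms, once $d$ is large and the minimum in~\eqref{eq:law} exceeds $C\log^3d$.

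Thus, with nearly linear memory and $\mu/\eps\le d$, the optimal error is essentially the geometric mean $\sqrt{\eps\mu}$. The one-step guarantee cannot be maintained, but a flat tail still gives a polynomial gain. For example, let $m=1$, $\eps=\mu/\sqrt d$ and $n\le d^{O(1)}$. In nearly linear memory, the methods above are guaranteed to find the top eigenvector only when the eigengap is about $\mu$ or larger. Our algorithm needs a gap of about $\mu d^{-1/4+\gamma/2}$, and no algorithm with $d^{3/2}/\log^3d$ bits can handle a gap of $c\mu d^{-1/4}$. The same law holds for general symmetric updates of a matrix that stays within $\eps$ of low rank: the errors of $t$ updates accumulate to essentially $\eps\sqrt t$, unless the memory is about $d^2/t$ bits or more (Proposition~\ref{prop:general}).

Section~\ref{sec:rankone} sets up the problem. Section~\ref{sec:online} states the results and describes the algorithm and the hard stream. Section~\ref{sec:impl} deals with implementation details, and the proofs follow the summary in Section~\ref{sec:summary}.

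\section{Rank-one updates}\label{sec:rankone}

We write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for eigenvalues, $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, and $\norm{\cdot}$ for the Euclidean or spectral norm. For a symmetric $B$, the matrix $[B]_r$ keeps the $r$ eigenvalues of largest modulus. By Weyl's inequality,
\begin{equation}\label{eq:trunc}
\norm{A-[B]_r}\le 2\norm{A-B}+\sigma_{r+1}(A).
\end{equation}
The letters $C,c$ and the $O(\cdot)$ notation refer to positive absolute constants, which may change from line to line.

\subsection{Rank-one updates with partial spectrum}

Let $1\le m\le d/4$. Given the $m$ leading eigenpairs of $A_{t-1}$, the formulas of~\cite{mss} approximate those of $A_{t-1}+x_tx_t^T$ after replacing $\lambda_{m+1},\ldots,\lambda_d$ by one number in their range. Up to factors that depend on eigengaps, the error is $O(\lambda_{m+1}-\lambda_d)$. We therefore define the \emph{level} and the \emph{spread} of a stream by
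\begin{equation}\label{eq:spread}
\mu_t=\lambda_{m+1}(A_t),\qquad
\eps_t=\max_{s\le t}\big(\lambda_{m+1}(A_s)-\lambda_{d-m}(A_s)\big).
\end{equation}
This definition tolerates $m$ small outliers as well as $m$ large ones. The \emph{one-sided spread} $\eps_t^+$ has $\lambda_d$ in place of $\lambda_{d-m}$, exactly as in the one-step bound. We have $\eps_t\le\eps_t^+\le\mu_t$. We prove the upper bound in terms of $\eps_t$, and lower bounds for both quantities.

An \emph{$S$-bit algorithm} keeps a state in $\{0,1\}^S$ between data points, and computes its output from this state. It may know $t$, toss coins, and perform any measurable computation while processing a point. The stream does not depend on the coins. In the lower bounds, the algorithm may also reread all its coins for free.

\subsection{Random sketches}

In the upper bounds, $n\ge d$ is a known bound on the length of the stream, and $L=\lceil\log_2n\rceil$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. A \emph{$k$-sketch} is a matrix of independent random signs with $C_0(k+L)$ columns, where $C_0$ is large in terms of $c_0$. The following facts are standard in substance~\cite{hmt,tropp}.

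\begin{lemma}[Random sketches]\label{lem:sketch}
Let $G$ be a $k$-sketch with $N\le n$ rows.
\begin{enumerate}
\item[(a)] Let $M$ be a fixed matrix with $N$ columns. Then w.h.p.\ every unit vector $x$ with $x^TMG=0$ satisfies $\norm{M^Tx}\le C(1+\sqrt{N/k})\,\sigma_{k+1}(M)$.
\item[(b)] Let $A$ be a fixed symmetric $N\times N$ matrix, and let $V$ be a fixed matrix with at most $k$ orthonormal columns. Put $M=V^T(AG)(V^TG)^+$ and $\widetilde A=\frac12V(M+M^T)V^T$. Then w.h.p.\ $\|A-\widetilde A\|\le6\norm{(I-VV^T)A}$.
\end{enumerate}
\end{lemma}

The proof of Lemma~\ref{lem:sketch} is given in Appendix~\ref{app:sketch}. By part (b), it is enough to find a good subspace.

\section{Online PCA on arbitrary streams}\label{sec:online}

\subsection{The optimal error}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $0<\gamma\le1/2$ and $m\le k\le d$. Algorithm~\ref{alg:main} uses $kd\,L^{O(1/\gamma)}$ bits, and returns after each point a matrix $\widehat A_t$ that is a multiple of the identity plus a symmetric matrix of rank at most $2m$. For every fixed stream of at most $n$ points with $\norm{x_t}\le1$, with probability at least $1-1/n$, for all $t$,
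\begin{equation}\label{eq:upper}
\|A_t-\widehat A_t\|\le L^{O(1/\gamma)}\Big(\min\big\{\eps_t^{1/2-\gamma}\mu_t^{1/2+\gamma},\ \eps_t\sqrt{d/k}\big\}+\frac1n\Big).
\end{equation}
\end{proposition}

The proof of Proposition~\ref{prop:upper} is given in Appendix~\ref{app:upper}. The new part of~\eqref{eq:upper} is the first term of the minimum, which is attained already for $k=m$. No eigengap is assumed. If there is one, then by the Davis--Kahan theorem~\cite{dk}, the sine of the largest angle between the leading $m$-dimensional eigenspaces of $A_t$ and $\widehat A_t$ is at most $2\|A_t-\widehat A_t\|/(\lambda_m(A_t)-\lambda_{m+1}(A_t))$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $d\ge C$, $S\ge1$ and $0<\eps\le\mu$, and put
\[
\theta=\eps\cdot\min\Big\{\frac\mu\eps,\ \frac{d^2}{S\log^3d}\Big\}^{1/2}.
\]
Assume that $\theta\ge C\eps$. For every $S$-bit algorithm and each of the following statements, there is a stream of $n\le d^{O(1)}$ points, with $\norm{x_t}^2\le\eps$ and $\mu_n\le\mu$, for which the statement holds.
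\begin{enumerate}
\item[(a)] For any given $m\ge1$: $\eps_n\le\eps$, and the algorithm's estimate of $A_n$ has spectral error at least $c\theta$ with probability at least $9/10$.
\item[(b)] For $m=1$: $\eps_n\le\eps$ and $\lambda_1(A_n)-\lambda_2(A_n)\ge c\theta$. With probability at least $9/10$, the unit vector $u$ returned by the algorithm and the first principal component $u_1$ satisfy $\langle u,u_1\rangle^2\le2/3$.
\item[(c)] For any given $m\ge C\log d$, provided that $\theta\ge C\eps\log d$: $\eps_n^+\le\eps$, and the estimate of $A_n$ has spectral error at least $c\theta/\log d$ with probability at least $9/10$.
\end{enumerate}
\end{proposition}

The proof of Proposition~\ref{prop:lower} is given in Appendix~\ref{app:lower}. It applies in particular to finite-precision implementations of all the algorithms mentioned in the introduction. Together, the two propositions give~\eqref{eq:law}. They show that, up to the stated factors, increasing the memory from $md$ to $d^2\eps/\mu$ bits does not reduce the worst-case error.

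The ratio $\mu/\eps$ plays the role of an effective number of updates. This is made explicit by the following version, in which the algorithm receives a whole matrix at each step.

\begin{proposition}[General symmetric updates]\label{prop:general}
Let $A_t=H_1+\cdots+H_t$, where the symmetric matrices $H_s$ are fixed in advance and $\sigma_{m+1}(A_s)\le\eps$ for all $s\le t$.
\begin{enumerate}
\item[(a)] Let $0<\gamma\le1/2$, $m\le k\le d$, $t\le n$ and $\norm{H_s}\le1$. An algorithm with $kd\,L^{O(1/\gamma)}$ bits, which does not know $\eps$, approximates $A_t$ with probability at least $1-1/n$ to spectral error
\[
L^{O(1/\gamma)}\big(\eps\min\{t^{1/2+\gamma},\sqrt{d/k}\}+1/n\big).
\]
\item[(b)] Let $m\ge2$, $d\ge C$ and $\theta=\eps\min\{t,\,d^2/(S\log^3d)\}^{1/2}\ge C\eps$. For every $S$-bit algorithm there is such a sequence, with $\norm{H_s}\le\eps$, on which its spectral error is at least $c\theta$ with probability at least $9/10$.
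\end{enumerate}
\end{proposition}

The two parts are proved at the ends of Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Sketching a single block}\label{sec:block}

Our algorithm cuts the stream into about $\mu/\eps$ blocks, in each of which the level rises by $O(\eps)$. Within a block, we can afford to treat the tail as zero. We do so by applying the randomized power method to the lower triangular half of the Gram matrix, whose powers can be applied in one pass.

Let $X$ be the matrix whose rows are the points of the block. Let $W$ be the lower triangular matrix with $W+W^T=XX^T$. Let $G$ be an $Lk_0$-sketch with one row per point, where $k_0=CmL^2$ for a large integer $C$. Its rows are drawn as the points arrive. Denote by $f_t^{(\ell)}$ the $t$-th row of $W^\ell G$. Then
\begin{equation}\label{eq:features}
f_t^{(\ell)}=x_t^TY_{t-1}^{(\ell-1)}+\tfrac12\norm{x_t}^2f_t^{(\ell-1)},\qquad
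Y_t^{(\ell)}=\sum_{s\le t}x_sf_s^{(\ell)} .
\end{equation}
Let $F_t$ consist of the first $t$ rows of $W^LG$, and let $\Pi_t$ be the orthogonal projection onto its column space. A \emph{stage} stores $Y_t^{(0)},\ldots,Y_t^{(L)}$ and $F_t^TF_t$, which determine
\[
B_t=X_t^T\Pi_tX_t=Y_t^{(L)}(F_t^TF_t)^+(Y_t^{(L)})^T .
\]
The kernel of $F_{t-1}^T$, padded by a zero, has codimension at most one in the kernel of $F_t^T$. Hence $X_t^T(I-\Pi_t)X_t$ grows by a positive semidefinite matrix of rank at most one, that is,
\begin{equation}\label{eq:resid}
x_tx_t^T+B_{t-1}-B_t=x_t'x_t'^T
\end{equation}
for some vector $x_t'$. This is the recursive residual of least squares~\cite{bde}. The stage rounds $x_t'$ to precision $n^{-C}$ and passes it to the next stage, which has its own sketch. The \emph{block sketch} is a chain of $6L$ stages, and its output $B$ is the sum of their final matrices $B_t$.

\begin{proposition}[Error in one block]\label{prop:block}
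For every fixed block of at most $n$ points in the unit ball, w.h.p.
\[
\norm{X^TX-B}\le CL^2\lambda_{m+1}(X^TX)+n^{-3}.
\]
\end{proposition}

The proof of Proposition~\ref{prop:block} is given in Appendix~\ref{app:block}.

\subsection{Merging blocks}\label{sec:merge}

Adding $b$ approximations, each with error $r$, may give error $br$. We reduce this to about $\sqrt b\,r$ by estimating the sum of the error matrices $R_1,\ldots,R_b$ themselves. The matrix $R_j$ is never stored, but it can be applied to any vector that is known when the $j$-th part of the stream begins. Consider the product in Oja's rule as a polynomial in the learning rate,
\begin{equation}\label{eq:product}
F_j(\zeta)=(I+\zeta R_j)\cdots(I+\zeta R_1)=\sum_{\ell=0}^{j}\zeta^\ell F_j^{(\ell)} .
\end{equation}
The matrices $Y_j^{(\ell)}=F_j^{(\ell)}G$ require only this kind of access, since
\begin{equation}\label{eq:Yrec}
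Y_j^{(0)}=G,\qquad Y_j^{(\ell)}=Y_{j-1}^{(\ell)}+R_jY_{j-1}^{(\ell-1)} .
\end{equation}

\begin{proposition}[Square-root merging]\label{prop:merge}
Let $b\le n$ and $r,\tau>0$. Let $R_1,\ldots,R_b$ be fixed symmetric $d\times d$ matrices with $\norm{R_j}\le r$ and $\sigma_{p+1}(R_j)\le\tau$. Let $G$ be a $b^2p$-sketch, and let $V$ be an orthonormal basis for the columns of $Y_b^{(1)},\ldots,Y_b^{(b)}$. Then w.h.p.
\[
\norm{(I-VV^T)(R_1+\cdots+R_b)}\le CL\big(\sqrt b\,r+b\tau\big).
\]
\end{proposition}

The proof of Proposition~\ref{prop:merge} is given in Appendix~\ref{app:merge}. It evaluates~\eqref{eq:product} at imaginary $\zeta$. We take the idea of analysing Oja's product at complex learning rates from~\cite{bghs}, where it is used to bound regret.

\subsection{The algorithm}\label{sec:alg}

Let $\hat\mu_t$ be the median eigenvalue of the leading $(2m+1)\times(2m+1)$ submatrix of $A_t$. It is our estimate of the level (see Section~\ref{sec:mu}). For every power of two $\eta\in[n^{-3},2n]$, regarded as a guess of the spread, put
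\[
\nu_t=\eta\lfloor\hat\mu_t/\eta\rfloor,\qquad \bar A_t=A_t-\nu_tI,\qquad \bar A_0=0 .
\]
A \emph{block} is a maximal run of consecutive times $t\ge1$ with the same $\nu_t$. The blocks are the leaves of a $b$-ary tree, from left to right, as in hierarchical SVD algorithms~\cite{io}. Here $b=\min\{n,\lceil(2C_1L)^{1/\gamma}\rceil\}$, where $C_1$ is the constant in~\eqref{eq:rec} below. Each node has its own random sketches.

A node that covers the times $(s,s']$ approximates the increment $\Delta=\bar A_{s'}-\bar A_s$. To \emph{compress} a symmetric matrix $B$, we replace it by zero if $\norm B>2n$. Otherwise we replace it by $[B]_{4m}$, with its factors rounded to $O(L)$ bits so that it moves by at most $n^{-3}$. When a node is closed, it passes a compressed matrix to its parent, as follows.
\begin{itemize}
\item A leaf compresses the output of the block sketch, run with $2m$ in place of $m$.
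\item An inner node has children with increments $\Delta_j$ and outputs $B_j$. It runs~\eqref{eq:Yrec} for $R_j=\Delta_j-B_j$ with $p=8m$, and also accumulates $\sum_jR_jG'$ for an independent sketch $G'$, wide enough for Lemma~\ref{lem:sketch}(b). Missing children count as $R_j=0$. It obtains $V$ from Proposition~\ref{prop:merge}, then an estimate $\widetilde R$ of $\sum_jR_j$ from Lemma~\ref{lem:sketch}(b), and compresses $\sum_jB_j+\widetilde R$.
\end{itemize}
To form a product $R_jY$, the node accumulates $x_t(x_t^TY)$ while child $j$ is open. When the child is closed, it subtracts $B_jY$ and the increment of $\nu$ times $Y$. The complete procedure is Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{Online PCA by square-root merging}\label{alg:main}
\begin{algorithmic}[1]
\Require Parameters $m,k,\gamma,n$, and a stream of points in the unit ball.
\Ensure An approximation $\widehat A_t$ of $A_t$ for every $t$.
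\State Draw a $2k$-sketch $G_1$ and a $CkL$-sketch $G_2$, with $d$ rows each.
\For{$t=1,2,\ldots$}
\State Round $x_t$ towards zero to $CL$ binary digits. Update $\hat\mu_t$, $A_tG_1$ and $A_tG_2$.
\For{every guess $\eta$}
\If{$t>1$ and $\nu_t\ne\nu_{t-1}$}
\State Close the current leaf and each ancestor whose last leaf it is. Open the next leaf.
\EndIf
\State Feed $x_t$ to the open leaf, and update the products held by its ancestors.
\State On a copy, close the nodes up to the lowest one that covers $(0,t]$. Call its output $B^\eta$.
\EndFor
\State Let $V$ be an orthonormal basis for the columns of $(A_t-\hat\mu_tI)G_1$ and of all $B^\eta$.
\State Compute $\widetilde A$ from $V$ and $(A_t-\hat\mu_tI)G_2$ by Lemma~\ref{lem:sketch}(b).
\State Output $\widehat A_t=\hat\mu_tI+[\widetilde A]_{2m}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm never has to select the right guess, since enlarging $V$ cannot increase $\norm{(I-VV^T)A}$ for any $A$.

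\subsection{A hard stream}\label{sec:hard}

The lower bounds come from a sequence of $q\times q$ matrices, $q=\lfloor d/2\rfloor$, that builds up a large rank-one matrix in steps no larger than the noise. A matrix is called \emph{standard} if its entries are independent $N(0,1)$ variables. Let $0<s\le1/4$ be a small constant. Draw $a\sim N(0,I/q)$ and an independent standard matrix $\Gamma$, and set
\begin{equation}\label{eq:K}
K=\frac{\Gamma-\Gamma^T}{16\sqrt q}+\frac{s^2}{2}aa^T .
\end{equation}
On $\Theta=\{\norm a<2,\ \norm\Gamma<3\sqrt q\}$ we have $\norm K\le1/2$. Outside $\Theta$, all updates are zero.

There are $T$ rounds. In round $t$, draw independent standard matrices $Z_t,Z_t'$ and a vector $w_t\sim N(0,I_q)$. Put $U_t=KZ_t+(I-KK^T)^{1/2}Z_t'$, which is again standard, and
\begin{equation}\label{eq:round}
E_{3t-2}=Z_t,\qquad E_{3t-1}=U_t-Z_t+s\,aw_t^T,\qquad E_{3t}=-U_t .
\end{equation}
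Also put $E_0=0$. After $t$ rounds the sum is $s\,ay_t^T$, where $y_t=w_1+\cdots+w_t$. The choice~\eqref{eq:K} makes the law of each single $E_j$ independent of $a$. The vector $a$ shows only in correlations between later and earlier updates, where it is covered by the antisymmetric part of $K$.

To prevent the algorithm from simply sketching the sum, we add \emph{masks} $N_0,\ldots,N_{3T}$, which are independent standard matrices. They are arranged as in a Fenwick tree~\cite{fenwick}. For $j\ge1$, let $2^{\ell(j)}$ be the largest power of two dividing $j$. We call $\ell(j)$ the \emph{rank} of $j$, and $\pi(j)=j-2^{\ell(j)}$ its parent. The root $0$ has a rank of its own, so there are $h=\lfloor\log_2(3T)\rfloor+2$ ranks. The updates are
\begin{equation}\label{eq:H}
H_j=E_j+h^{-1/2}\Big(N_j-\sum_{i:\,\pi(i)=j}N_i\Big),\qquad 0\le j\le3T .
\end{equation}
Each mask other than $N_0$ is subtracted once and later added back.

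\begin{proposition}[The direction $a$ stays hidden]\label{prop:hidden}
Let $M_{-1}$ be a constant. For $0\le j\le3T$, let $M_j\in\{0,1\}^S$ be a function of $M_{j-1}$, $H_j$, and the vectors $w_t$ with $3t\le j$. Let $\hat a\in\R^q$ be a function of $M_{3T}$ with $\norm{\hat a}\le1$. Then, with $\Theta_0=\{\norm a\le3/2,\ \norm\Gamma\le5\sqrt q/2\}$,
\[
\E\big[1_{\Theta_0}\langle\hat a,a\rangle^2\big]\le96s^2+\frac{C\sqrt{h^3TS}}{q}.
\]
\end{proposition}

The proof of Proposition~\ref{prop:hidden} is given in Appendix~\ref{app:hidden}. It follows the pattern of the van Trees inequality~\cite{gl}, and bounds the Fisher information in $S$ bits as in~\cite{bho}. The new point is the direction of differentiation. We change $a$ and $\Gamma$ together, so that each update is perturbed by a random vector that is independent of everything seen so far.

\section{Implementation details}\label{sec:impl}

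\subsection{Time and memory complexity}\label{sec:memory}

All stored quantities are dyadic rationals and are kept exactly. Rounding occurs only at the input, between stages, and in compression, and the proofs account for it.

A stage stores $mdL^{O(1)}$ numbers. Its input points have $O(L)$-bit entries, so by~\eqref{eq:features} each stored number has $O(L^2)$ bits. An inner node stores $md(bL)^{O(1)}$ numbers, including its sketches and the matrices $B_j$. The entries of $R_j$ have $O(L)$ bits, so by~\eqref{eq:Yrec} each stored number has $O(bL)$ bits. There are $O(L)$ guesses, each with one open leaf and $O(L)$ open inner nodes. The two global sketches take $kdL^{O(1)}$ bits. The total is $kd\,L^{O(1/\gamma)}$ bits, whatever the coins are.

Each step consists of products and factorizations of matrices with at most $kL^{O(1/\gamma)}$ columns, so no $d\times d$ matrix needs to be formed when $k$ is small. We have not optimized the running time or the powers of $L$, which are too large for the algorithm to be practical as it stands.

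\subsection{Choosing and updating $\mu$}\label{sec:mu}

The estimate $\hat\mu_t$ takes $O(m^2)$ numbers to maintain, and it is nondecreasing in $t$. By Cauchy interlacing,
\begin{equation}\label{eq:muhat}
\lambda_{d-m}(A_t)\le\hat\mu_t\le\lambda_{m+1}(A_t),\qquad\text{and hence}\qquad\sigma_{2m+1}(A_t-\hat\mu_tI)\le\eps_t .
\end{equation}
Unlike the mean of the unknown eigenvalues used in~\cite{roipca}, it does not rely on the computed eigenvalues. The blocks are therefore determined by the data alone.

\section{Summary}\label{sec:summary}

We have determined how the errors of memory-restricted rank-one updates accumulate on worst-case streams. Up to polylogarithmic factors and an arbitrarily small power of $\mu/\eps$, and in the ranges stated in Propositions~\ref{prop:upper} and~\ref{prop:lower}, the optimal error is~\eqref{eq:law}. With nearly linear memory and $\mu/\eps\le d$, this is the geometric mean of the spread and the level of the discarded eigenvalues.

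Three questions remain. We do not know whether $\gamma$ can be taken to be zero with nearly linear memory. Our lower bound for the one-sided spread needs $m\ge C\log d$, and the optimal exponent for constant $m$ is open in that case. Finally, our upper bound is for a new algorithm, and we do not know whether a rule as simple as ROIPCA can attain it.

\appendix

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

We use~\cite[Theorem 5.39]{vershynin}. If a matrix has $k'$ independent isotropic rows in $\R^k$ with bounded sub-Gaussian norms, then with probability at least $1-2e^{-cu^2}$ its singular values lie within $C\sqrt k+u$ of $\sqrt{k'}$. Let $k'$ be the number of columns of $G$. It follows that w.h.p.\ $\norm G\le C(\sqrt N+\sqrt{k'})$. It also follows that for a fixed $U$ with at most $k$ orthonormal columns, w.h.p.\ the singular values of $U^TG$ lie in $[\sqrt{k'}/2,2\sqrt{k'}]$.

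For (a), let $U$ hold the $\min\{k,N\}$ leading right singular vectors of $M$, and put $M'=M(I-UU^T)$. If $x^TMG=0$, then $(x^TMU)U^TG=-x^TM'G$. Hence $\norm{x^TMU}\le2\sigma_{k+1}(M)\norm G/\sqrt{k'}$, while $\norm{x^TM'}\le\sigma_{k+1}(M)$.

For (b), put $P=VV^T$ and $\beta=\norm{(I-P)A}$. Since $V^TG$ has full row rank,
\[
M-V^TAV=V^TA(I-P)\,G\,(V^TG)^+ .
\]
The fixed matrix $V^TA(I-P)$ has rank at most $k$ and norm at most $\beta$. The right hand side thus has norm at most $2\sqrt{k'}\beta\cdot2/\sqrt{k'}=4\beta$. Finally, $\norm{A-PAP}\le2\beta$. \qed

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

Here and in the next appendix we use two classical inequalities~\cite{be}. If a real polynomial of degree at most $D$ is bounded by $1$ in modulus on an interval of length $l$, then its derivative is bounded by $2D^2/l$ on the interval (Markov), and by $2D/l$ at the midpoint (Bernstein).

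Consider one stage, with a fixed input $X$. Put $\Lambda=\norm X^2$ and $\tau=\sigma_{m+1}(X)^2$. Write $XX^T$ as a matrix of Frobenius norm at most $\sqrt m\Lambda$ plus a matrix of spectral norm at most $\tau$. Taking the lower triangular part, with the diagonal halved, does not increase the Frobenius norm. It increases the spectral norm of a matrix of order at most $n$ by a factor of at most $C\log n$~\cite{kp}. Hence
\begin{equation}\label{eq:sigmaW}
\sigma_{k_0+1}(W)\le\Lambda\sqrt{m/k_0}+CL\tau .
\end{equation}
By Weyl's inequality for products, $\sigma_{Lk_0+1}(W^L)\le\sigma_{k_0+1}(W)^L$. We apply Lemma~\ref{lem:sketch}(a) to $W^L$, and note that $(C\sqrt n)^{1/L}$ is bounded. Thus, w.h.p.\ every unit vector $f$ orthogonal to the columns of $W^LG$ satisfies
\[
\norm{(W^T)^Lf}\le\rho^L ,
\]
where $\rho$ is a constant multiple of the right hand side of~\eqref{eq:sigmaW}. We may assume that $X\ne0$, so $\rho>0$.

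We pass from $W^L$ to $W$ by an argument of Landau--Kolmogorov type. Let $g(u)=f^Te^{-uW}f$. Since $W+W^T\succeq0$, we have $\norm{e^{-uW}}\le1$ for $u\ge0$. Hence $|g|\le1$ and $|g^{(L)}|\le\rho^L$ there. On $[0,L/(e\rho)]$, the Taylor polynomial of $g$ of degree $L-1$ differs from $g$ by at most $(L/e)^L/L!\le1$, so it is bounded by $2$. Markov's inequality gives
\[
\tfrac12\norm{X^Tf}^2=|g'(0)|\le4eL\rho .
\]
By~\eqref{eq:resid}, the matrix $X'$ of unrounded residuals satisfies $X'^TX'=X^T(I-\Pi)X$, where $\Pi$ is the final projection. With $k_0=CmL^2$ for a large $C$, we conclude that
\[
\norm{X'}^2\le\Lambda/2+CL^2\tau,\qquad X'^TX'\preceq X^TX .
\]

The second relation always holds. Consequently, all the inputs along the chain have squared norm at most $2n$, and each rounding changes $X'^TX'$ by at most $\delta$, where $\delta$ is as small a power of $n$ as we wish. The input of a stage is independent of its sketch. So w.h.p., with $\tau$ now referring to the first stage, the squared norms of the inputs satisfy
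\[
\Lambda_{j+1}\le\Lambda_j/2+CL^2(\tau+6L\delta)+\delta,\qquad\Lambda_1\le n .
\]
Summing~\eqref{eq:resid} over points and stages gives $\norm{X^TX-B}\le\Lambda_{6L+1}+6L\delta$, which is at most $CL^2\tau+n^{-3}$. \qed

\section{Proof of Proposition~\ref{prop:merge}}\label{app:merge}

We omit the subscript $b$ in~\eqref{eq:product}. Let $\mathbf R$ be the block diagonal matrix with blocks $R_1,\ldots,R_b$. Let $\mathbf N$ be the $b\times b$ block matrix with identities strictly below the diagonal and zeros elsewhere, and let $\mathbf J$ be a column of $b$ identities. For $1\le\ell\le b$,
\[
F^{(\ell)}=\sum_{j_\ell>\cdots>j_1}R_{j_\ell}\cdots R_{j_1}=\mathbf J^T(\mathbf R\mathbf N)^{\ell-1}\mathbf R\,\mathbf J .
\]
Replace the $\ell$ occurrences of $\mathbf R$, one at a time, by the block diagonal matrix with blocks $R_j-[R_j]_p$. Each replacement changes the product by a matrix of rank at most $bp$. The final product has norm at most $\binom b\ell\tau^\ell$. Hence $\sigma_{b^2p+1}(F^{(\ell)})\le(b\tau)^\ell/\ell!$. By Lemma~\ref{lem:sketch}(a), w.h.p.\ every unit vector $x$ with $V^Tx=0$ satisfies
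\begin{equation}\label{eq:highcoef}
\norm{x^TF^{(\ell)}}\le C\sqrt n\,\frac{(b\tau)^\ell}{\ell!},\qquad1\le\ell\le b .
\end{equation}

Fix such an $x$ and a real unit vector $z$. Put $y_0=(\sqrt b\,r+b\tau)^{-1}$. Since each $R_j$ is real and symmetric, for real $y$ with $|y|\le y_0$ we have
\[
\norm{F(\mathrm iy)}\le(1+y^2r^2)^{b/2}\le e^{1/2}.
\]
Choose $D=O(L)$ such that $C\sqrt n\sum_{\ell>D}1/\ell!\le1$. By~\eqref{eq:highcoef}, the terms of $x^TF(\mathrm iy)z$ of degree above $D$ contribute at most $1$. Therefore the real polynomial
\[
g(y)=\operatorname{Im}\sum_{\ell\le D}(\mathrm iy)^\ell\,x^TF^{(\ell)}z
\]
is bounded by $3$ on $[-y_0,y_0]$. Bernstein's inequality gives $|x^TF^{(1)}z|=|g'(0)|\le3D/y_0$. Since $F^{(1)}=R_1+\cdots+R_b$, this is the claim. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The memory was bounded in Section~\ref{sec:memory}. Rounding the input changes each $A_t$ by at most $n^{-4}$. If $\eps_t\ge n^{-2}$, this changes $\eps_t$ and $\mu_t$ by factors of at most two. Otherwise, the bound $O(\eps_t\sqrt{d/k})$ proved below gives error $O(1/n)$. So it suffices to prove, for the rounded stream, the second bound in the minimum always and the first when $\eps_t\ge n^{-3}$. Fix $t$. We use only $n^{O(1)}$ high probability events, so a union bound over them and over $t$ is allowed.

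Suppose that $\eps_t\ge n^{-3}$, and consider the guess $\eta\in[\eps_t,2\eps_t)$. By~\eqref{eq:muhat}, $\sigma_{2m+1}(\bar A_s)\le2\eta$ for $s\le t$. Every increment $\Delta$ up to time $t$ thus satisfies
\begin{equation}\label{eq:incr}
\sigma_{4m+1}(\Delta)\le4\eta,\qquad\norm\Delta\le n .
\end{equation}
By~\eqref{eq:trunc}, compression turns an approximation of $\Delta$ with error $r$ into one with error at most $2r+5\eta$. This includes the case $\norm B>2n$, in which $\norm\Delta\le\norm{B-\Delta}$.

Consider a block $(s,s']$, possibly unfinished. Interlacing for a rank-one update, and $d\ge2m+2$, give
\[
\hat\mu_{s+1}\le\lambda_{d-m}(A_{s+1})+\eta\le\lambda_{d-m-1}(A_s)+\eta\le\hat\mu_s+2\eta .
\]
Also $\hat\mu_{s'}\le\hat\mu_{s+1}+\eta$, by the definition of a block. Hence $0\le\nu_{s'}-\nu_s\le4\eta$, and by Weyl's inequality
\[
\lambda_{2m+1}(A_{s'}-A_s)\le\lambda_{m+1}(A_{s'})-\lambda_{d-m}(A_s)\le5\eta .
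\]
By Proposition~\ref{prop:block}, every leaf has error at most $r_0=CL^2\eta$.

Now consider a node of height $i\ge1$ whose children have error at most $r_{i-1}$. Its matrices $R_j$ depend only on the data and on the coins of its descendants, so we may treat them as fixed. Since $B_j$ has rank at most $4m$, \eqref{eq:incr} gives $\sigma_{8m+1}(R_j)\le4\eta$. The basis $V$ is independent of $G'$. By Proposition~\ref{prop:merge} and Lemma~\ref{lem:sketch}(b), the error of the node after compression is at most
\begin{equation}\label{eq:rec}
r_i=C_1L\big(\sqrt b\,r_{i-1}+b\eta\big)
\end{equation}
for an absolute constant $C_1\ge1$. It follows that $r_i+\sqrt b\eta\le(2C_1L\sqrt b)^i(r_0+\sqrt b\eta)$.

The number of blocks up to time $t$ is $N\le1+\mu_t/\eta\le2\mu_t/\eps_t$. The output $B^\eta$ comes from the smallest height $i$ with $b^i\ge N$, so $b^i\le bN$. If $b<n$, then $2C_1L\le b^\gamma$, and
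\[
\|\bar A_t-B^\eta\|\le(bN)^{1/2+\gamma}(r_0+\sqrt b\eta)\le L^{O(1/\gamma)}\eps_t^{1/2-\gamma}\mu_t^{1/2+\gamma}.
\]
If $b=n$, then $i\le1$, and the last bound holds as well.

Finally, let $A=A_t-\hat\mu_tI$, and let $V$ be the final basis in Algorithm~\ref{alg:main}. It has $O(kL)$ columns and is independent of $G_2$. Since its span contains the columns of $B^\eta$,
\[
\norm{(I-VV^T)A}\le\|\bar A_t-B^\eta\|+\eta .
\]
Since its span contains the columns of $AG_1$, Lemma~\ref{lem:sketch}(a) and~\eqref{eq:muhat} give $\norm{(I-VV^T)A}\le C\eps_t\sqrt{d/k}$, for any value of $\eps_t$. Lemma~\ref{lem:sketch}(b), \eqref{eq:trunc} and~\eqref{eq:muhat} now yield~\eqref{eq:upper}. \qed

For Proposition~\ref{prop:general}(a), round the entries of the updates so that each $A_s$ changes by at most $n^{-4}$. Use a single tree, with $\hat\mu_s=\nu_s=0$, whose leaves are the individual updates. A leaf simply compresses $H_s$. In the analysis, take $\eta=\max\{\eps,n^{-3}\}$. Then~\eqref{eq:incr} holds, $r_0=5\eta$ and $N=t$, and the rest of the proof is unchanged. \qed

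\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

For $v\in\R^q$, let $D_v$ denote differentiation with respect to the parameters $(a,\Gamma)$ along the vector field
\begin{equation}\label{eq:field}
D_va=v,\qquad D_v\Gamma=8\sqrt q\,s^2av^T .
\end{equation}
By~\eqref{eq:K}, $D_vK=s^2av^T$. In the first two steps, the parameters are fixed in $\Theta$.

\paragraph{Step 1: the derivative of the law of the final state.}
Define random vectors in $\R^q$ by $r_0=0$ and
\[
r_{3t-2}=s^2Z_t'^T(I-KK^T)^{-1/2}a,\qquad r_{3t-1}=sw_t-r_{3t-2},\qquad r_{3t}=0 .
\]
Fix a round and a column index. Let $e_1,e_2,e_3\in\R^q$ be the corresponding columns of the three matrices in~\eqref{eq:round}. Let $w,\rho_1,\rho_2$ be the corresponding entries of $w_t,r_{3t-2},r_{3t-1}$. These variables are centred and jointly Gaussian, and are independent for different rounds or columns. Since $K+K^T=s^2aa^T$,
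\begin{gather*}
\E e_1e_1^T=\E e_3e_3^T=I,\qquad\E e_2e_2^T=2I,\qquad
\E e_2e_1^T=\E e_3e_2^T=K-I,\qquad\E e_3e_1^T=-K,\\
\E\,w\,(e_1,e_2,e_3,w)=(0,\ sa,\ 0,\ 1).
\end{gather*}
Moreover,
\begin{equation}\label{eq:rho}
\E\,\rho_1(e_1,e_2,e_3,w)=(0,\ s^2a,\ -s^2a,\ 0),\qquad
\E\,\rho_2(e_1,e_2,e_3,w)=(0,\ 0,\ s^2a,\ s).
\end{equation}
Put $g=(e_1,e_2,e_3,w)$ and $\delta=(\rho_1v,\rho_2v,0,0)$, viewed as column vectors. Comparing blocks gives
\begin{equation}\label{eq:covid}
D_v\,\E gg^T=\E\delta g^T+\E g\delta^T .
\end{equation}
Indeed, on both sides the blocks $(2,1)$, $(3,1)$ and $(3,2)$ equal $s^2av^T$, $-s^2av^T$ and $s^2av^T$. The block $(2,4)$ equals $sv$, and all blocks other than these and their transposes vanish.

Let $\phi$ be a bounded function of $M_{3T}$. Let $\bar\phi(E,\mathbf w)$ be its average over the masks, where $E=(E_j)$ and $\mathbf w=(w_t)$. Write $i\preceq j$ if $i$ is $j$ or an ancestor of $j$. By~\eqref{eq:H}, adding a matrix $\Delta$ to $E_j$ has the same effect on the updates as adding $\sqrt h\Delta$ to $N_i$ for all $i\preceq j$. Hence $\bar\phi$ is smooth in $E$, its derivatives are bounded uniformly in $\mathbf w$, and
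\begin{equation}\label{eq:grad}
\nabla_{E_j}\bar\phi=\sqrt h\;\E_N\Big[\phi\sum_{i\preceq j}N_i\Big].
\end{equation}

For fixed $Z_t,Z_t',w_t$, the matrices $E_j$ are smooth functions of the parameters. So $D_v\E\phi=\E\langle\nabla_E\bar\phi,D_vE\rangle$, where $D_vE$ is the pathwise derivative. Put $\kappa=(D_vE_j-vr_j^T)_j$, which is centred and jointly Gaussian with $(E,\mathbf w)$. Identity~\eqref{eq:covid} also holds with $D_vg$ in place of $\delta$. Subtracting the two identities shows that $\kappa$ is uncorrelated with $\mathbf w$, and that the cross-covariance $\Cov(\kappa,E)$ is an antisymmetric matrix. Conditioning on $\mathbf w$ thus leaves $\kappa$ centred and does not change this matrix. Since Hessians are symmetric, Gaussian integration by parts gives
\[
\E\langle\nabla_E\bar\phi,\kappa\rangle=\E\big\langle\nabla_E^2\bar\phi,\Cov(\kappa,E)\big\rangle=0 .
\]
We may therefore replace $D_vE_j$ by $vr_j^T$. By~\eqref{eq:grad},
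\begin{equation}\label{eq:score}
D_v\E\phi=\E\big[\phi\,v^T\xi\big],\qquad\xi=\sqrt h\sum_iN_i\bar r_i,\qquad\bar r_i=\sum_{j\succeq i}r_j .
\end{equation}

\paragraph{Step 2: the state knows little about $\xi$.}
We claim that every $\R^q$-valued function $\psi$ of $M_{3T}$ with $\norm\psi\le1$ satisfies
\begin{equation}\label{eq:fisher}
|\E\,\psi^T\xi|\le C\sqrt{h^3TS}.
\end{equation}

By~\eqref{eq:rho}, $r_j$ is uncorrelated with $E_0,\ldots,E_j$, and with the $w_t$ for which $3t\le j$. All $j\succeq i$ satisfy $j\ge i$. Hence $\bar r_i$ is independent of the collection
\[
\mathcal P_i=\big(E_0,\ldots,E_i;\ (w_t)_{3t\le i};\ N_0,\ldots,N_{3T}\big).
\]
The variances of $\rho_1$, $\rho_2$ and $\rho_1+\rho_2$ are at most $1$. So the entries of $\bar r_i$ are independent and centred, with variance at most $n_i=\#\{j:j\succeq i\}$.

Let $i_1<i_2<\cdots$ be the indices of one rank. They have disjoint sets of descendants, so $\sum_un_{i_u}\le3T+1$. Except for the root, which is alone in its rank, they are odd multiples of one power of two, so the intervals $[\pi(i_u),i_u]$ are disjoint. Let $\mathcal F_0$ be generated by all $Z_t,Z_t',w_t$ and all masks of the other ranks. Let $\mathcal F_u$ be generated by $\mathcal F_0$ and $M_{i_1},\ldots,M_{i_u}$. Then $N_{i_u}$ is independent of $\mathcal F_{u-1}$, and $M_{i_u}$ is determined by $\mathcal F_{u-1}$ and $N_{i_u}$. Given $\mathcal F_u$, the final state depends only on the later masks of this rank. With $\bar N_u=\E[N_{i_u}\mid\mathcal F_u]$, we obtain
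\[
\E\big[\psi^TN_{i_u}\bar r_{i_u}\big]=\E\big[\psi^T\bar N_u\bar r_{i_u}\big].
\]

The matrix $\bar N_u$ is the Gaussian mean of the set of values of $N_{i_u}$ that lead from the previous recorded state to the state $M_{i_u}$. This set involves only the updates up to step $i_u$. So $\bar N_u$ is a function of $\mathcal P_{i_u}$, and is independent of $\bar r_{i_u}$. The mean of a set of standard Gaussian measure $p$ has squared Euclidean norm at most $2\ln(1/p)$, by Jensen's inequality applied to the moment generating function. The sets in question form a partition with at most $2^S$ parts, so $\E\|\bar N_u\|_F^2\le2S\ln2$.

The vectors $\bar r_i$ are $\mathcal F_0$-measurable, so $\bar N_u\bar r_{i_u}$ are martingale differences. Therefore
\[
\E\Big\|\sum_u\bar N_u\bar r_{i_u}\Big\|^2=\sum_u\E\|\bar N_u\bar r_{i_u}\|^2\le\sum_un_{i_u}\,\E\|\bar N_u\|_F^2\le CTS .
\]
Using the Cauchy--Schwarz inequality and summing over the $h$ ranks proves~\eqref{eq:fisher}.

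\paragraph{Step 3: integration by parts in the parameters.}
Let $Q=\E[\hat a\hat a^T\mid a,\Gamma]$, so that $Q\succeq0$ and $\tr Q\le1$. Let $\chi\in[0,1]$ be a product of piecewise linear cutoff functions of $\norm a$ and of $\norm\Gamma/\sqrt q$, equal to $1$ on $\Theta_0$ and compactly supported in $\Theta$. Then $|D_v\chi|\le C\norm v$ almost everywhere. The vector field~\eqref{eq:field} has zero divergence, and the derivative of the logarithm of the density of $(a,\Gamma)$ along it is $-q\,a^Tv-8\sqrt q\,s^2a^T\Gamma v$. Integrate $D_v(\chi\,v^TQa)$ by parts, and sum over $v$ in an orthonormal basis. By~\eqref{eq:score},
\[
q\,\E\big[\chi\,a^TQa\big]+8\sqrt q\,s^2\,\E\big[\chi\,a^T\Gamma Qa\big]
=\E\big[D_{Qa}\chi\big]+\E\big[\chi\tr Q\big]+\E\big[\chi\,\langle\hat a,a\rangle\,\hat a^T\xi\big].
\]
On $\Theta$ we have $\norm{Qa}\le2$ and $|a^T\Gamma Qa|\le12\sqrt q$. The last term is bounded by applying~\eqref{eq:fisher}, for fixed parameters, to $\psi=\langle\hat a,a\rangle\hat a/2$. Thus
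\[
q\,\E\big[\chi\langle\hat a,a\rangle^2\big]\le96s^2q+C+C\sqrt{h^3TS},
\]
which proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

For a $q\times q$ matrix $H$, let $\Sym(H)=\left(\begin{smallmatrix}0&H\\H^T&0\end{smallmatrix}\right)$, padded by a zero row and column if $d$ is odd. We work in units in which $\eps$ is a large constant multiple of $\sqrt q$, and rescale the stream at the end. Take $T=\lfloor c_1(\theta/\eps)^2\rfloor$ in parts (a) and (b), and $T=\lfloor c_1(\theta/(\eps\log d))^2\rfloor$ in part (c). Then $T\le d^2$, $h\le C\log d$ and $h^3TS\le Cc_1d^2$.

We first fix $s$, and then $c_1$, so small that Proposition~\ref{prop:hidden} and Markov's inequality give, for large $d$,
\begin{equation}\label{eq:hiddenprob}
|\langle\hat a,a\rangle|\le1/100\quad\text{with probability at least }0.99
\end{equation}
for every $\hat a$ as in that proposition. This holds for each value of the algorithm's coins. By the assumption on $\theta$, we may take $T$ larger than any given constant.

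\paragraph{A good event.}
In each $H_j$, and in each partial sum $H_0+\cdots+H_j$, at most one mask of each rank survives. The masks thus contribute a matrix of independent Gaussian entries with variance at most $1$. Let $\mathcal E$ be the event that:
\begin{itemize}
\item $(a,\Gamma)\in\Theta_0$ and $\norm a\ge1/2$;
\item these mask contributions, and all $Z_t$ and $U_t$, have norm at most $3\sqrt q$;
\item every sum of $l$ consecutive vectors $w_t$ has norm between $\sqrt{lq}/2$ and $2\sqrt{lq}$.
\end{itemize}
By Gaussian concentration, $\mathcal E$ fails with probability at most $CT^2e^{-cq}\le0.01$. On $\mathcal E$,
\begin{equation}\label{eq:good}
\norm{H_j}\le10\sqrt q,\qquad
\Big\|\sum_{i\le j}H_i-s\,ay_{\lfloor j/3\rfloor}^T\Big\|\le7\sqrt q,\qquad
\omega:=s\norm a\norm{y_T}\ge\frac s4\sqrt{Tq}.
\end{equation}
We show below that, with probability at least $0.98$, the event $\mathcal E$ holds and the algorithm fails. By averaging, there is then a fixed stream in $\mathcal E$ on which it fails with probability at least $9/10$.

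\paragraph{Part (a).}
To \emph{feed} a matrix $P\succeq0$ means to present the $d$ columns of $P^{1/2}$ as data points. If a matrix to be fed is not positive semidefinite, we present $d$ zero vectors. For $j=0,\ldots,3T$, feed $10\sqrt q\,I+\Sym(H_j)$. The states of the algorithm after these steps have the form required by Proposition~\ref{prop:hidden}.

On $\mathcal E$, each matrix fed lies between $0$ and $20\sqrt q\,I$, so each point has squared norm at most $20\sqrt q$. At any moment, the covariance matrix is within $27\sqrt q$ of a matrix $\nu I+\Sym(s\,ay_t^T)$ with $0\le\nu\le CT\sqrt q$. The second summand has at most one positive and one negative eigenvalue. Hence $\eps_n\le54\sqrt q\le\eps$ and $\mu_n\le CT\sqrt q\le\mu$, for every $m\ge1$.

The upper right $q\times q$ block of $A_n$ is within $7\sqrt q$ of $s\,ay_T^T$. Let $\hat a$ be a leading left singular vector of the same block of the algorithm's estimate. If the error is at most $s\sqrt{Tq}/100$, then for large $T$ this block is within $\omega/10$ of $s\,ay_T^T$. This forces $|\langle\hat a,a\rangle|\ge0.8\norm a\ge0.4$. By~\eqref{eq:hiddenprob}, the error exceeds $s\sqrt{Tq}/100\ge c\theta$ on $\mathcal E$, except with probability $0.01$.

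\paragraph{Part (b).}
Use the same stream. The matrix $\Sym(s\,ay_T^T)$ has nonzero eigenvalues $\pm\omega$, and leading eigenvector $z=2^{-1/2}(a/\norm a,\ y_T/\norm{y_T})$. By~\eqref{eq:good}, the eigengap of $A_n$ is at least $\omega-14\sqrt q\ge c\theta$. By the Davis--Kahan theorem, $\norm{u_1-z}\le C/(s\sqrt T)$ for a suitable sign of $u_1$. Let $\hat a$ consist of the first $q$ coordinates of $u$. When~\eqref{eq:hiddenprob} holds, $|\langle u,z\rangle|\le1.02/\sqrt2$. Hence $\langle u,u_1\rangle^2\le2/3$ for large $T$.

\paragraph{Part (c).}
We remove the negative outlier by additional updates that depend only on the vectors $w_t$. The binary expansion of $t$ splits $(0,t]$ into fewer than $h$ dyadic intervals. Let $\beta_{t,1},\beta_{t,2},\ldots$ be the sums of the $w$'s over these intervals, so that they add up to $y_t$. Define
\[
\Lambda_t=\frac h{\sqrt q}\sum_l\beta_{t,l}\beta_{t,l}^T\succeq\frac{y_ty_t^T}{\sqrt q},
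\]
placed in the second diagonal block, and put $\Psi_t=\Sym(s\,ay_t^T)+\Lambda_t$. The outer product of the vector $(sq^{1/4}a,\ q^{-1/4}y_t)$ with itself is positive semidefinite. Hence $\Psi_t\succeq-s^2\norm a^2\sqrt q\,I\succeq-\sqrt q\,I$ on $\mathcal E$.

Passing from $\Lambda_{t-1}$ to $\Lambda_t$ removes intervals of total length $2^{\ell(t)}-1$, and adds one of length $2^{\ell(t)}$. So on $\mathcal E$ we have $\norm{\Lambda_t-\Lambda_{t-1}}\le4p_t\sqrt q$, where $p_t=h2^{\ell(t)}$. We use the stream of part (a), and after step $3t$ we feed $p_t$ copies of
\[
4\sqrt q\,I+(\Lambda_t-\Lambda_{t-1})/p_t .
\]
These matrices depend only on $w_1,\ldots,w_t$, so Proposition~\ref{prop:hidden} still applies. Their total number is $\sum_tp_t\le h^2T$.

On $\mathcal E$, we have $\norm{s\,aw_t^T}\le\sqrt q$. Therefore, at any moment, the covariance matrix is within $C\sqrt q$ of $\nu I+\Psi$, where $0\le\nu\le Ch^2T\sqrt q$ and $\Psi$ is a convex combination of $\Psi_{t-1}$ and $\Psi_t$ for some $t$. We have $\Psi\succeq-\sqrt q\,I$. The quadratic form of $\Psi$ vanishes on all vectors whose second block is orthogonal to $w_t$ and to every $\beta_{t-1,l}$. This subspace has codimension at most $h$, so $\lambda_{h+1}(\Psi)\le0$. For $m\ge h$, it follows that $\eps_n^+\le C\sqrt q\le\eps$ and $\mu_n\le Ch^2T\sqrt q\le\mu$. The upper right block of $A_n$ is unchanged. As in part (a), the error exceeds $s\sqrt{Tq}/100\ge c\theta/\log d$. \qed

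For Proposition~\ref{prop:general}(b), take $T=\lfloor c_1(\theta/\eps)^2\rfloor$, so that $3T+1\le t$. Present the matrices $\Sym(H_j)$ themselves, followed by zeros. By~\eqref{eq:good}, on $\mathcal E$ every partial sum has third singular value at most $7\sqrt q\le\eps$. The argument of part (a) gives error at least $c\theta$. \qed

\end{document}
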